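\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Rp{\mathbb{R}_{\geq 0}}
\def\cA{{\cal A}}
\def\tg{\widetilde{g}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Marcenko--Pastur Densities for Arbitrary Initial Distributions and Infinitely Divisible Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The three-parametric Marcenko--Pastur (MP) density of Endo and Katori describes the squared singular values of a large rectangular matrix, initially all equal, after Gaussian noise has been added. We replace the initial point mass by an arbitrary probability measure on $[0,\infty)$, and the Gaussian noise by an arbitrary nonzero noise that is infinitely divisible for the rectangular free convolution. For every rectangularity $r\in(0,1]$ and time $t>0$ we determine the whole law, without moment or smoothness assumptions. Only the classical MP law itself is set aside. There are finitely many atoms, with explicit masses, and no singular continuous part. The density is given by a parametric formula involving one monotone real equation. It is analytic wherever it is positive, it is continuous on $(0,\infty)$ outside an explicit finite set, and its number of bands never increases in time. For Gaussian noise the formula has the Endo--Katori form for every initial distribution. For a point mass it becomes a rational parametrization of the squared density, and the hypothesis of Endo and Katori that their cubic has three real roots is shown always to hold.
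\end{abstract}

\section{Introduction and Main Results}

\subsection{Three-parametric MP density}

Let $M\geq N$, and let $K=K_0+Y$ be an $M\times N$ complex matrix, the sum of a source $K_0$ and an independent noise $Y$. We are interested in the eigenvalue distribution of $K^\dagger K/M$ as $N,M\to\infty$ with $N/M\to r\in(0,1]$. Suppose that the entries of $Y$ are independent centered complex Gaussian variables of variance $t$. If $K_0=0$, the limit is the {\it Marcenko--Pastur (MP) law} \cite{MP67}, supported on $[(1-\sqrt r)^2t,(1+\sqrt r)^2t]$.

If all eigenvalues of $K_0^\dagger K_0/M$ equal $a>0$, the Green's function of the limit solves a cubic equation \cite{BNW14}. Endo and Katori \cite[Theorem 1.1]{EK20} solved it and wrote the density as
\begin{equation}
\rho(x)=\frac{\sqrt{(x-f_{\rm L})(f_{\rm R}-x)}}{2\pi rtx},\qquad x_2<x<x_3 .
\label{eqn:EK}
\end{equation}
Here $f_{\rm L},f_{\rm R}$ are functions of $x$ built from Cardano's formula, and $x_1\leq x_2\leq x_3$ are the roots, assumed to be real, of
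\begin{align}
S(x)&:=4ax^3-\{8a^2+4a(3r+2)t-t^2\}x^2\nonumber\\
&\quad+2[2a^3-2a^2(5r-2)t+a\{r(6r-1)+1\}t^2-(r+1)t^3]x\nonumber\\
&\quad+(r-1)^2t^2\{a^2-a(4r-2)t+t^2\}.
\label{eqn:S}
\end{align}
This derivation depends on the degree being three. Our purpose is to obtain a density formula for general sources and noises, where the Green's function need not be algebraic.

\subsection{General initial distributions and noises}

We recall the framework of Benaych-Georges \cite{BG07,BG09}, written in terms of squared singular values. For a probability measure $\mu$ on $\Rp=[0,\infty)$ and $z\in\C\setminus\Rp$, put
\[
G_\mu(z)=\int\frac{\mu(du)}{z-u},\quad m_\mu(z)=zG_\mu(z)-1,\quad
H_\mu(z)=\frac{(1+m_\mu(z))(1+rm_\mu(z))}{z}.
\]
The function $H_\mu$ maps a half-line $(-\infty,-L)$ bijectively onto an interval $(-\varepsilon,0)$. On this interval the {\it rectangular $R$-transform} $C_\mu$ is defined by $C_\mu(H_\mu(z))=m_\mu(z)$, and it determines $\mu$. If $Y$ is bi-unitarily invariant, and $K_0$ and $Y$ have limit laws $\xi$ and $\nu$, then $K_0+Y$ has the limit law with transform $C_\xi+C_\nu$. It is called the {\it rectangular free convolution} of $\xi$ and $\nu$.

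By \cite[Theorems 2.5 and 2.6]{BG07}, the transforms of the infinitely divisible laws for this convolution are exactly the functions $\int w(1-yw)^{-1}\tau(dy)$, where $\tau$ is a positive measure on $\Rp$ with $\int(1+y)^{-1}\tau(dy)<\infty$. We fix such a measure $\tau\neq0$ and a probability measure $\xi$ on $\Rp$, and define $\mu_t$, $t>0$, by
\begin{equation}
C_{\mu_t}(w)=C_\xi(w)+t\int\frac{w}{1-yw}\,\tau(dy).
\label{eqn:mut}
\end{equation}
Gaussian noise is the case $\tau=\delta_0$, in which $\mu_t$ is the hydrodynamic limit of the Wishart process started from $\xi$. Other choices of $\tau$ give sums of random rank-one matrices and heavy-tailed noises \cite{BG07}. We put
\[
\lambda:=\int\frac{\tau(dy)}{y}\in(0,\infty],\qquad\text{with $\lambda=\infty$ if $\tau(\{0\})>0$.}
\]

For $\tau=\delta_0$, Dozier and Silverstein \cite{DS07} proved that the density is continuous away from the origin and analytic where positive. The support was analyzed in \cite{DS07,LV11,Cap14}, and functional equations for several transforms were derived in \cite{EKS22}. In these works the density for general $\xi$ is specified by a complex fixed-point equation. For general $\tau$ and $r<1$, the closest work we know is that of Belinschi, Benaych-Georges and Guionnet \cite{BBG09}. They studied the atom and the gap at the origin, and gave sufficient conditions for the density to be continuous, or analytic off a closed null set. For $r=1$, symmetrization turns (\ref{eqn:mut}) into an ordinary free convolution. There, density formulas and regularity are known from Biane \cite{Bia97} for Gaussian noise, and from \cite{BWZ20,HW22} for general noise. The contribution of the present paper therefore concerns mainly $r<1$.

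\subsection{Main results}

For $\omega\in\C\setminus\Rp$ define
\[
g(\omega):=G_\xi(\omega),\qquad \tg(\omega):=rg(\omega)+\frac{1-r}{\omega},\qquad H:=H_\xi=\omega g\tg,
\]
\begin{equation}
A(\omega):=\int\frac{\tg(\omega)}{1-yH(\omega)}\,\tau(dy),\qquad
B(\omega):=\int\frac{rg(\omega)}{1-yH(\omega)}\,\tau(dy).
\label{eqn:AB}
\end{equation}
We always write $R=|\omega|$. For $F=g,A,B$ and $\omega=Re^{i\theta}$ in the upper half-plane $\C^+$, put
\begin{equation}
F_0(\omega):=-\frac{\Im F(\omega)}{\Im\omega},\qquad
F_1(\omega):=-\frac{\Im[\omega F(\omega)]}{\Im\omega},
\label{eqn:F01}
\end{equation}
and let
\begin{equation}
\Lambda(\omega):=\frac12\Big\{A_1+B_1+\sqrt{(A_1-B_1)^2+4R^2A_0B_0}\Big\}.
\label{eqn:Lambda}
\end{equation}
At $\omega=\pm R$ these functions are defined as limits in $\theta$. The limits exist, and may be $+\infty$ at $\omega=R$. Note that $\Lambda$ is computed directly from $r,\xi,\tau$ and does not depend on $t$. Finally, for $F=A,B$ we set
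\[
h_F:=1+tF,\qquad p_F:=1-tF_1,\qquad q_F:=tF_0 .
\]
Throughout the paper we exclude the case in which both $\xi$ and $\tau$ are concentrated at $0$, where $\mu_t$ is the classical MP law.

\begin{thm}
\label{thm:main}
Let $r\in(0,1]$ and $t>0$, and let $\xi,\tau$ be as above.
\begin{description}
\item{\rm (i)} The function $\Lambda(Re^{i\theta})$ is strictly decreasing in $\theta\in[0,\pi]$, and $\{R>0:t\Lambda(-R)<1\}$ is a half-line $(R_*,\infty)$. For $R>R_*$, let $\theta(R)\in(0,\pi)$ be the unique solution of
\begin{equation}
t\Lambda(Re^{i\theta})=1
\label{eqn:curve}
\end{equation}
if $t\Lambda(R)>1$, and let $\theta(R)=0$ otherwise. With all functions evaluated at $\gamma(R):=Re^{i\theta(R)}$,
\begin{equation}
X(R):=R(p_Ap_B+R^2q_Aq_B)\cos\theta(R)+R^2(p_Aq_B+q_Ap_B)
\label{eqn:X}
\end{equation}
is an increasing homeomorphism of $(R_*,\infty)$ onto a half-line $(x_*,\infty)$ with $x_*\geq0$.

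\item{\rm (ii)} Define
\begin{equation}
\rho(X(R)):=\frac{R\sin\theta(R)}{\pi}\,\frac{p_Bg_0+q_Bg_1}{|h_B|^2}
\qquad\text{if $R>R_*$ and $t\Lambda(R)>1$,}
\label{eqn:rho}
\end{equation}
which is strictly positive, and put $\rho=0$ at all other points. Then
\begin{equation}
\mu_t=\big(\xi(\{0\})-t\lambda\big)_+\,\delta_0
+\sum_{b>0}\big(\xi(\{b\})-2t\lambda\big)_+\,\delta_b+\rho(x)\,dx .
\label{eqn:decomp}
\end{equation}

\item{\rm (iii)} The density $\rho$ is real analytic wherever it is positive. It is continuous on $(0,\infty)\setminus\cA_t$, where $\cA_t:=\{b>0:\xi(\{b\})\geq2t\lambda\}$ is finite, and is empty if $\lambda=\infty$.
\end{description}
\end{thm}

\noindent{\bf Remark 1}\, The plan of describing a subordination domain as the region above a graph, and of proving injectivity by the Cauchy--Schwarz inequality, is Biane's \cite{Bia97}. Polar coordinates were used for multiplicative convolutions in \cite{HZ14,BWZ20}. Perron eigenvalues are a familiar tool for the Dyson equation of Gram matrices \cite{AEK17}, and atoms of operator-valued free sums are studied in general in \cite{BBL19}. The obstacle in the rectangular case is that $\Im H$ has no fixed sign on $\C^+$. We avoid it by factorizing the characteristic map as $\omega(1+tA)(1+tB)$, where both $A$ and $B$ turn out to be Stieltjes transforms of positive measures.
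\medskip

For Gaussian noise, the form (\ref{eqn:EK}) persists for every initial distribution.

\begin{prop}
\label{thm:gauss}
Let $\tau=\delta_0$ and $\xi\neq\delta_0$. Then $\mu_t=\rho(x)dx$ and
\[
\Lambda=rg_1+\sqrt{r^2R^2g_0^2+r(1-r)g_0}.
\]
If $\theta(R)>0$, the density at $x=X(R)$ is $\sqrt{(x-f_{\rm L})(f_{\rm R}-x)}/(2\pi rtx)$, where, at $\omega=\gamma(R)$,
\[
x=k|1+rtg|^2,\quad f_{\rm L}=k(1-rt|g|)^2,\quad f_{\rm R}=k(1+rt|g|)^2,\quad k:=\frac{1-rtg_1}{rtg_0}.
\]
\end{prop}

For a point mass we recover the three-parametric MP density, with no hypothesis on $S$ and no cube roots.

\begin{prop}
\label{thm:point}
Let $\tau=\delta_0$ and $\xi=\delta_a$, $a>0$. For all $r\in(0,1]$ and $t>0$, the cubic $W(k):=(k+a)(k-a-t)^2-4a^2rt$ has real roots $-a<k_1\leq0\leq k_2<k_3$. Put
\[
x(k):=\frac{k(k-t)}{a}+\frac{rtk}{k+a}.
\]
The roots of $S$ are the real numbers $x_j=x(k_j)$, and $x_1\leq0\leq x_2<x_3$. The map $x(k)$ is an increasing bijection of $(k_2,k_3)$ onto $\{\rho>0\}=(x_2,x_3)$, and
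\begin{equation}
\rho(x(k))=\frac{k}{2\pi art\,x(k)}\sqrt{\frac{4a^2rt}{k+a}-(k-a-t)^2},\qquad k_2<k<k_3 .
\label{eqn:rho_point}
\end{equation}
\end{prop}

Since $\Lambda$ is independent of $t$, Theorem \ref{thm:main} also controls the evolution of the support. By a {\it band} we mean a connected component of $\{\rho>0\}$.

\begin{prop}
\label{thm:dyn}
Let $r,\xi,\tau$ be as in Theorem \ref{thm:main}, and put $t_{\rm c}:=1/|A(0-)|\in[0,\infty)$.
\begin{description}
\item{\rm (i)} The number of bands, finite or infinite, is nonincreasing in $t>0$. If $\xi$ and $\tau$ have compact supports, it equals one for large $t$.
\item{\rm (ii)} If $r<1$, then $t_{\rm c}=\xi(\{0\})/\lambda$. For $t>t_{\rm c}$ we have $x_*>0$ and $\mu_t([0,x_*])=0$. If $t_{\rm c}>0$, the origin belongs to the support of $\mu_{t_{\rm c}}$ and is not an atom.
\item{\rm (iii)} If $r=1$ and $t>t_{\rm c}$, then $R_*$ is the positive solution of $1+tA(-R)=0$, and
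\[
\lim_{x\searrow0}\sqrt x\,\rho(x)=\frac{\sqrt{R_*}\,|g(-R_*)|}{\pi}.
\]
\end{description}
\end{prop}

\noindent{\bf Remark 2}\, In the model of \cite{EK20} the support reaches the origin only when $r=1$. By (ii), it does so for $r<1$ as well if $\xi(\{0\})>0$ and $\lambda<\infty$. This happens at the moment between the two regimes, atom and gap, found in \cite{BBG09}. For $r=1$, $\tau=\delta_0$ and $\xi=\delta_a$, part (iii) gives $t_{\rm c}=a$ and the amplitude $\sqrt{t-a}/(\pi t)$, in agreement with the critical behavior in \cite{EK20}.
\medskip

Subsections \ref{sec:fact}--\ref{sec:bdry} contain the proof of Theorem \ref{thm:main}. The three propositions are proved in Subsections \ref{sec:gauss}--\ref{sec:dyn}, and Section \ref{sec:concl} comments on the scope of the method.

\section{Proofs of Theorem and Propositions}

\subsection{Factorizing the characteristic map}
\label{sec:fact}

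Call $F$ a {\it Stieltjes transform} if $F(\omega)=\int(\omega-u)^{-1}\sigma(du)$ for a nonzero positive measure $\sigma$ on $\Rp$ with $\int(1+u)^{-1}\sigma(du)<\infty$. We use the standard criterion \cite[Corollary 7.4]{SSV12}: this holds if $F$ is analytic on $\C\setminus\Rp$, is negative on $(-\infty,0)$, tends to $0$ at $-\infty$, and has $\Im F\leq0$ on $\C^+$. For such $F$, (\ref{eqn:F01}) becomes
\begin{equation}
F_j(\omega)=\int\frac{u^j\,\sigma(du)}{|\omega-u|^2},\quad j=0,1,\qquad\text{and}\qquad F=\overline\omega F_0-F_1 .
\label{eqn:Fj}
\end{equation}
Thus $F_j(Re^{i\theta})$ is nonincreasing in $\theta$, and by monotone convergence the integral formula holds at $\theta=0$ too. At a positive point where $F_0$ and $F_1$ are finite, we define $F$ by (\ref{eqn:Fj}); it is the limit of $F$ along the circle. Splitting the integral at $u=R/2$ gives
\begin{equation}
R^2F_0\leq2RF_1+4\sigma([0,R/2]).
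\label{eqn:compare}
\end{equation}

Denote the integrands in (\ref{eqn:AB}) by $A^y$ and $B^y$, and put
\[
\Phi(\omega):=\omega\,h_A(\omega)\,h_B(\omega).
\]

\begin{lem}
\label{lem:rep}
The functions $A^y,B^y,A,B$ are Stieltjes transforms. If $\alpha,\beta$ denote the measures of $A,B$, then $\beta((0,\infty))>0$. On $(-\infty,0)$ we have $h_A\leq h_B$, strictly if $r<1$. For all sufficiently negative $\omega$,
\begin{equation}
G_{\mu_t}(\Phi(\omega))=\frac{g(\omega)}{h_B(\omega)}.
\label{eqn:sub}
\end{equation}
\end{lem}

\begin{proof}
For $\omega=Re^{i\theta}\in\C^+$, the arguments of $g$ and $\tg$ lie in $(-\pi,-\theta]$, so $\arg H\in(\theta-2\pi,-\theta]$. Also $H<0$ on $(-\infty,0)$. Hence $H$ omits $\Rp$, and $|1-yH|\geq c(1+y)$ on each compact subset of $\C\setminus\Rp$, for some $c>0$. So $A$ and $B$ are analytic. The functions
\begin{equation}
\frac1{A^y}=\frac1{\tg}-y\omega g,\qquad \frac r{B^y}=\frac1g-y\omega\tg
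\label{eqn:recip}
\end{equation}
have positive imaginary part on $\C^+$ and are negative on $(-\infty,0)$. For sufficiently negative $\omega$ their moduli are at least $|\omega|+y/2$. The criterion therefore applies to $A^y,B^y$ and, by dominated convergence, to $A,B$.

For $\omega<0$ we have $\omega B^y=r\omega g/(1+y|H|)\leq r$, with equality only if $y=0$ and $\xi=\delta_0$. Thus $\omega B<r\tau(\Rp)$. On the other hand $\omega B\to r\tau(\Rp)$ as $\omega\to-\infty$, by Fatou's lemma. So $\omega B$ is not constant, which means $\beta((0,\infty))>0$.

Next put
\begin{equation}
\psi:=\int\frac{H}{1-yH}\,\tau(dy)=\omega gA=\frac{\omega\tg B}{r}.
\label{eqn:psi}
\end{equation}
On $(-\infty,0)$ we have $\psi<0$ and $\omega\tg/r=\omega g+(1-r)/r\geq\omega g>0$. This gives the comparison of $h_A$ and $h_B$. For sufficiently negative $\omega$, choose $z$ near $-\infty$ with $H_{\mu_t}(z)=H(\omega)$. By (\ref{eqn:mut}), $m_{\mu_t}(z)=m_\xi(\omega)+t\psi(\omega)$, that is,
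\[
1+m_{\mu_t}(z)=\omega g\,h_A,\qquad 1+rm_{\mu_t}(z)=\omega\tg\,h_B .
\]
Multiplying these and dividing by $H$ yields $z=\Phi(\omega)$. The first equality is then (\ref{eqn:sub}).
\end{proof}

By (\ref{eqn:Fj}), $h_F=p_F+q_F\overline\omega$. With $\Delta:=p_Ap_B-R^2q_Aq_B$ we obtain
\begin{equation}
\Phi=p_Ap_B\,\omega+R^2(p_Aq_B+q_Ap_B)+R^2q_Aq_B\,\overline\omega,\qquad \Im\Phi=\Delta\,\Im\omega .
\label{eqn:Phi}
\end{equation}
The number $\Lambda$ is the larger eigenvalue of
\[
{\sf T}=\begin{pmatrix}A_1&RA_0\\RB_0&B_1\end{pmatrix},
\]
and $\Delta=\det(I-t{\sf T})$. Since $A_0B_0>0$, we have $\Lambda>\max(A_1,B_1)$ whenever $\Lambda$ is finite. Consequently
\begin{equation}
t\Lambda<1\iff p_A,p_B>0,\ \Delta>0;\qquad
t\Lambda=1\iff p_A,p_B>0,\ \Delta=0 .
\label{eqn:crit}
\end{equation}

We also need a two-point version of (\ref{eqn:Phi}). Suppose that $\Lambda$ is finite at $\omega$ and $\omega'$. Put
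\[
P_A=1-t\int\frac{u\,\alpha(du)}{(\omega-u)(\omega'-u)},\qquad
Q_A=t\int\frac{\alpha(du)}{(\omega-u)(\omega'-u)},
\]
and define $P_B,Q_B$ in the same way from $\beta$. Then $h_F(\omega)=P_F+Q_F\omega'$ and $h_F(\omega')=P_F+Q_F\omega$, whence
\begin{equation}
\Phi(\omega)-\Phi(\omega')=(\omega-\omega')\,(P_AP_B-\omega\omega'Q_AQ_B).
\label{eqn:two}
\end{equation}
For $\omega'=\omega\notin\Rp$ the last factor equals $\Phi'(\omega)$. In particular, $\Phi'=\Delta$ on $(-\infty,0)$.

\subsection{Determining the subordination domain}

Let $\Omega:=\{\omega\in\C^+:t\Lambda(\omega)<1\}$.

\begin{lem}
\label{lem:shape}
The function $\Lambda(Re^{i\theta})$ is strictly decreasing in $\theta$, and $E:=\{R>0:t\Lambda(-R)<1\}$ is a half-line $(R_*,\infty)$ on which $h_B(-R)>0$. The set $\Omega$ is a Jordan domain in the Riemann sphere, with boundary $(-\infty,-R_*]\cup\gamma((R_*,\infty))\cup\{\infty\}$.
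\end{lem}

\begin{proof}
The expression (\ref{eqn:Lambda}) is nondecreasing in $A_1$ and $B_1$, and strictly increasing in $A_0B_0$. All four functions are nonincreasing in $\theta$, and $B_0$ is strictly decreasing because $\beta((0,\infty))>0$. This proves the first claim.

At $\omega=-R$ we have $h_F=p_F-Rq_F$. By (\ref{eqn:crit}) and $h_A\leq h_B$,
\begin{equation}
h_A(-R)\geq0\text{ and }h_B(-R)>0\ \Longrightarrow\ R\in E\ \Longrightarrow\ h_B(-R)>0 .
\label{eqn:impl}
\end{equation}
So the open set $E$ contains all large $R$. Let $R\in E$ and $R'>R$. Both $h_A(-s)$ and $h_B(-s)$ increase with $s$, so $h_B(-R')>0$. If $h_A(-R')\geq0$, then $R'\in E$. Otherwise the functions
\[
-s\,h_A(-s)=t\int\frac{s\,\alpha(du)}{s+u}-s,\qquad h_B(-s)=1-t\int\frac{\beta(du)}{s+u}
\]
are positive and concave on $[R,R']$, and their product $\Phi(-s)$ is log-concave there. Its derivative $-\Delta(-s)$ is negative at $R$, hence also at $R'$. As $p_B(-R')>0$, it follows that $p_A(-R')>0$ and $R'\in E$. Thus $E=(R_*,\infty)$.

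By monotonicity in $\theta$,
\[
\Omega=\{Re^{i\theta}:R>R_*,\ \theta(R)<\theta<\pi\}.
\]
For fixed $\theta\in(0,\pi)$, each of the inequalities $t\Lambda(Re^{i\theta})<1$ and $t\Lambda(Re^{i\theta})>1$ is an open condition on $R$. Together with strict monotonicity, this shows that $\theta(R)$ is continuous. If $R_*>0$, then $t\Lambda(R_*e^{i\theta})>1$ for all $\theta<\pi$, so $\theta(R)\to\pi$ as $R\searrow R_*$. Hence $\gamma(R)\to-R_*$, which is also true if $R_*=0$. The last claim follows.
\end{proof}

\begin{lem}
\label{lem:conf}
The map $\Phi$ is a conformal bijection of $\Omega$ onto $\C^+$. It extends to a homeomorphism of the closures in the sphere that fixes $\infty$. Moreover, $\Phi'\neq0$ on $\partial\Omega\cap\C^+$, and (\ref{eqn:sub}) holds throughout $\Omega$.
\end{lem}

\begin{proof}
By (\ref{eqn:Phi}) and (\ref{eqn:crit}), $\Phi(\Omega)\subset\C^+$. Let $\omega,\omega'\in\C^+$ both satisfy $t\Lambda\leq1$. Then
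\[
\Re P_B=\frac{p_B(\omega)+p_B(\omega')}2+\frac t2\int u\left|\frac1{\omega-u}-\frac1{\overline{\omega'}-u}\right|^2\beta(du)>\sqrt{p_B(\omega)p_B(\omega')},
\]
and the same holds for $P_A$ with $\geq$. The Cauchy--Schwarz inequality gives $|Q_F|\leq\sqrt{q_F(\omega)q_F(\omega')}$. Since $\Delta\geq0$ at both points, $|P_AP_B|>|\omega\omega'Q_AQ_B|$. By (\ref{eqn:two}), $\Phi$ is injective and has nonzero derivative on $\{\omega\in\C^+:t\Lambda\leq1\}$.

On $\Omega$ we have $A_1<1/t$. Splitting at $u=R/2$ and using the Cauchy--Schwarz inequality,
\[
|A(\omega)|\leq3\int\frac{\alpha(du)}{R+u}+\left(\frac1t\int_{u>R/2}\frac{\alpha(du)}u\right)^{1/2}\longrightarrow0\qquad(R\to\infty).
\]
The same is true of $B$. Hence $\Phi(\omega)/\omega\to1$ as $\omega\to\infty$ in $\Omega$.

Suppose that $\omega_n\in\Omega$ and $\Phi(\omega_n)\to z\in\C^+$. The sequence $\omega_n$ is bounded, and $\Im\omega_n\geq\Im\Phi(\omega_n)$ because $\Delta\leq1$. A limit point $\omega$ thus lies in $\C^+$ and satisfies $t\Lambda(\omega)\leq1$ and $\Phi(\omega)=z$. Then $\Delta(\omega)>0$, so $\omega\in\Omega$. Therefore $\Phi(\Omega)$ is open and closed in $\C^+$, and equals $\C^+$. The extension to the closures is Carath\'eodory's theorem for Jordan domains. Finally, (\ref{eqn:sub}) extends to $\Omega$ by the identity theorem, starting from a small disc around a sufficiently negative point.
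\end{proof}

We write $\omega_t$ for the inverse homeomorphism. On $\Omega$ we have $g/h_B=\int\{(\omega-u)h_B\}^{-1}\xi(du)$ and $\Im[(\omega-u)h_B]=(p_B+uq_B)\Im\omega$. Hence
\begin{equation}
-\Im G_{\mu_t}(\Phi(\omega))=\Im\omega\;\frac{p_Bg_0+q_Bg_1}{|h_B|^2},\qquad\omega\in\Omega .
\label{eqn:ImG}
\end{equation}

\subsection{Boundary values on the half-line}
\label{sec:bdry}

It remains to understand (\ref{eqn:ImG}) where $\partial\Omega$ meets $\Rp$, since $g$ may be singular there. Taking imaginary parts in (\ref{eqn:recip}), we find on $\C^+$
\begin{equation}
A^y_0=\frac{\tg_0+y|\tg|^2g_1}{|1-yH|^2},\qquad
B^y_0=r\,\frac{g_0+ry|g|^2g_1}{|1-yH|^2}.
\label{eqn:AyBy}
\end{equation}

\begin{lem}
\label{lem:atom}
If $b>0$ and $\kappa:=\xi(\{b\})>0$, then $\Lambda(b)=2\lambda/\kappa$. If moreover $\lambda<\infty$, then $h_A(b)=h_B(b)=1$ and $\Delta(b)=1-2t\lambda/\kappa$.
\end{lem}

\begin{proof}
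Let $\omega=be^{i\theta}$ with $\theta\searrow0$. By dominated convergence,
\[
(\omega-b)g\to\kappa,\quad(\omega-b)\tg\to r\kappa,\quad|\omega-b|^2g_j\to b^j\kappa,\quad|\omega-b|^2\tg_0\to r\kappa,
\]
and so $(\omega-b)^2H\to rb\kappa^2$. For $y>0$, both expressions in (\ref{eqn:AyBy}) tend to $1/(yb\kappa)$, while $A^y,B^y\to0$. By (\ref{eqn:Fj}), $A_1^y$ and $B_1^y$ tend to $1/(y\kappa)$. For $y=0$, all of $A^y_j,B^y_j$ tend to $\infty$. These limits are monotone by Lemma \ref{lem:rep}, so we may integrate them against $\tau$. Thus every entry of ${\sf T}(b)$ equals $\lambda/\kappa$, and the claims follow.
\end{proof}

\begin{lem}
\label{lem:nonatom}
Let $b\geq0$ with $\xi(\{b\})=0$, and let $\omega_n\in\C^+$ tend to $b$. If $B_0(\omega_n)$ is bounded, then so are $g_0(\omega_n)$ and $g_1(\omega_n)$.
\end{lem}

\begin{proof}
Suppose that $g_0\to\infty$ along a subsequence. For each $\delta>0$ and large $n$,
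\[
|g|\leq\{\xi((b-\delta,b+\delta))\,g_0\}^{1/2}+2/\delta .
\]
Hence $\varepsilon_n:=|g|^2/g_0\to0$. Using $|\omega\tg|\leq R|g|+1$ and (\ref{eqn:compare}), we get
\[
|H|^2\leq2|g|^2(\varepsilon_nR^2g_0+1)\leq4\varepsilon_nR|g|^2g_1+(8\varepsilon_n+2)\varepsilon_ng_0=o(g_0+|g|^2g_1).
\]
By (\ref{eqn:AyBy}), $B_0^y\to\infty$ for every $y\geq0$. Fatou's lemma gives $B_0\to\infty$, a contradiction. So $g_0$ is bounded, and so is $g_1=\overline\omega g_0-g$, because $|g|^2\leq g_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) The first assertions are in Lemma \ref{lem:shape}. Letting $\theta\searrow\theta(R)$ in (\ref{eqn:Phi}) shows that the extension of $\Phi$ takes the value $X(R)$ at $\gamma(R)$. Since $\Phi'=\Delta>0$ on $(-\infty,-R_*)$, this interval is mapped increasingly onto some $(-\infty,x_*)$. By Lemma \ref{lem:conf}, $X$ is then an increasing homeomorphism onto $(x_*,\infty)$. If $\theta(R)=0$, clearly $X(R)>0$. Otherwise $\Delta=0$, and the inequality of arithmetic and geometric means gives $X(R)\geq2Rp_Ap_B(1+\cos\theta(R))>0$. Thus $x_*\geq0$.

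We prove (ii) and (iii) together. The positivity of (\ref{eqn:rho}) follows from (\ref{eqn:crit}). By Lemma \ref{lem:atom}, the positive atoms $b$ of $\xi$ with $t\Lambda(b)\leq1$ are exactly the points of $\cA_t$, and they satisfy $\gamma(b)=X(b)=b$.

\smallskip
{\it The density.} Fix $x\in(0,\infty)\setminus\cA_t$. We claim that
\begin{equation}
-\Im G_{\mu_t}(z)\to\pi\rho(x)\qquad\text{as $z\to x$ in $\C^+$.}
\label{eqn:claim}
\end{equation}
Suppose first that $\omega_t(x)\notin\Rp$. Then $g/h_B$ is analytic at $\omega_t(x)$, because $\omega h_Ah_B=x\neq0$ there. Its value is real if $\omega_t(x)<0$, and otherwise its imaginary part is given by the limit of (\ref{eqn:ImG}). This proves (\ref{eqn:claim}). When $\omega_t(x)\in\C^+$, the map $\omega_t$ continues analytically across $x$, since $\Phi'\neq0$. So $\rho$ is analytic where it is positive.

Suppose next that $b:=\omega_t(x)\geq0$. We check that $\xi(\{b\})=0$ and that $B_0$ is bounded in $\Omega$ near $b$. If $b>0$, the first fact holds because $t\Lambda(b)\leq1$ and $x\notin\cA_t$. The second follows from $B_1<1/t$ and (\ref{eqn:compare}).

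If $b=0$, then $R_*=0$, so $0<h_B<1$ on $(-\infty,0)$. Hence
\[
0<x=\Phi(0-)=t\,\alpha(\{0\})\,h_B(0-),
\]
and $\alpha(\{0\})>0$. On $\Omega$ we have $R^2A_0\geq\alpha(\{0\})$ and $t^2R^2A_0B_0<1$, so $B_0$ is bounded. On $(-\infty,0)$ we have $|\omega A|=|B\,\omega\tg|/(r|g|)\leq1/(rt|g|)$. The left side tends to $\alpha(\{0\})$ as $\omega\nearrow0$. So $g(0-)$ is finite, and $\xi(\{0\})=0$.

In both cases Lemma \ref{lem:nonatom} shows that $g_0$ and $g_1$ are bounded in $\Omega$ near $b$. So is $\omega A=R^2A_0-\omega A_1$, by (\ref{eqn:compare}), and hence so is $1/h_B=\omega h_A/\Phi$. The right side of (\ref{eqn:ImG}) is therefore $O(\Im\omega)$, and it tends to $0=\pi\rho(x)$. This proves (\ref{eqn:claim}). It follows that $\rho$ is continuous on $(0,\infty)\setminus\cA_t$ and, by Stieltjes inversion, that $\mu_t=\rho(x)dx$ on this set.

\smallskip
{\it The atoms in $\cA_t$.} Let $b\in\cA_t$ and $\kappa=\xi(\{b\})$. Apply (\ref{eqn:two}) with $\omega'=b$ and $\omega=be^{i\theta}\in\Omega$, and let $\theta\searrow0$. Since $|\omega-u|\geq|b-u|$, dominated convergence gives $(\Phi(\omega)-b)/(\omega-b)\to\Delta(b)$. By (\ref{eqn:sub}) and Lemma \ref{lem:atom},
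\[
(z-b)G_{\mu_t}(z)\to\kappa\,\Delta(b)=\kappa-2t\lambda
\]
along the path $z=\Phi(be^{i\theta})$, which ends at $b$. This function omits $(-\infty,0]$ on $\C^+$. By Lindel\"of's theorem, an analytic function on $\C^+$ that omits three values and has a limit along such a path has the same nontangential limit (see \cite[Theorem 2.1]{BBG09}). Hence $\mu_t(\{b\})=\kappa-2t\lambda$.

\smallskip
{\it The atom at the origin.} Since $x_*\geq0$, we have $\omega_0:=\omega_t(0)\leq-R_*$. The identity (\ref{eqn:sub}) holds for $\omega<\omega_0$ by continuity. With (\ref{eqn:psi}) it gives
\[
\mu_t(\{0\})=\lim_{z\nearrow0}zG_{\mu_t}(z)=\lim_{\omega\nearrow\omega_0}\omega g\,h_A=\lim_{\omega\nearrow\omega_0}(\omega g+t\psi).
\]
On $(-\infty,0)$ we have $\omega g\geq\xi(\{0\})$ and $0>\psi=-\int(y+1/|H|)^{-1}\tau(dy)\geq-\lambda$. So $\mu_t(\{0\})\geq(\xi(\{0\})-t\lambda)_+$. For the reverse inequality there are three cases.
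\begin{itemize}
\item Let $\omega_0<0$. To the left of $\omega_0$ we have $\Phi<0$ and $h_B>0$, so $0<h_A\leq h_B$. As $h_Ah_B=0$ at $\omega_0$, we get $h_A(\omega_0)=0$, and the limit is $0$.
\item If $\omega_0=0$ and $\xi(\{0\})=0$, the limit is at most $\lim\omega g=0$.
\item If $\omega_0=0$ and $\xi(\{0\})>0$, then $H\to-\infty$ and $\psi\to-\lambda$, so the limit is $\xi(\{0\})-t\lambda$.
\end{itemize}
This establishes (\ref{eqn:decomp}).
\end{proof}

\subsection{Proof of Proposition \ref{thm:gauss}}
\label{sec:gauss}

Here $\lambda=\infty$, $A=\tg$ and $B=rg$. Thus $A_1=B_1=rg_1$, $B_0=rg_0$ and $A_0=rg_0+(1-r)/R^2$, which gives $\Lambda$. At $\omega=\gamma(R)\in\C^+$, the imaginary part of $x/h_B=\omega h_A$ reads $xq_B/|h_B|^2=p_A$. So $x=k|1+rtg|^2$ with $k=p_A/q_B>0$. Consequently
\[
(x-f_{\rm L})(f_{\rm R}-x)=(2rtk)^2(|g|+\Re g)(|g|-\Re g)=(2rtk\,\Im g)^2 .
\]
On the other hand,
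\begin{equation}
\pi\rho(x)=-\Im\frac{g}{1+rtg}=\frac{|\Im g|}{|1+rtg|^2}=\frac{k|\Im g|}{x}.
\label{eqn:rho_gauss}
\end{equation}
Comparing the two formulas completes the proof. \qed

\subsection{Proof of Proposition \ref{thm:point}}

We have $W(-a)=W(a+t)<0$ and $W(0)=a\{(a-t)^2+4(1-r)at\}\geq0$. Also $W'(k)=(k-a-t)(3k+a-t)$. So the roots are real and satisfy $-a<k_1\leq k_2<a+t<k_3$, and both $0$ and $(t-a)/3$ lie in $[k_1,k_2]$.

For $g=1/(\omega-a)$ and any $\omega\in\C^+$, the quantity $k$ of Proposition \ref{thm:gauss} satisfies
\[
|\omega-a|^2=rt(k+a),\quad p_A=p_B=\frac k{k+a},\quad q_B=\frac1{k+a},\quad q_A=q_B+\frac{(1-r)t}{R^2}.
\]
By (\ref{eqn:crit}), $t\Lambda=1$ means that $k>0$ and $R^2=k^2-(1-r)t(k+a)$. The last equation is equivalent to $2a\Re(\omega-a)=(k+a)(k-a-t)$, and then
\[
(\Im\omega)^2=-\frac{(k+a)W(k)}{4a^2}.
\]
So the curve $\{\omega\in\C^+:t\Lambda=1\}$ is parametrized bijectively by $k\in(k_2,k_3)$. On it, $k|1+rtg|^2=x(k)$, and (\ref{eqn:rho_gauss}) becomes (\ref{eqn:rho_point}). Since $\Phi$ is injective on the curve, $x(k)$ is strictly monotone on $(k_2,k_3)$, with image $\{\rho>0\}$.

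Put $x_j=x(k_j)$. Using $W(k_j)=0$ we find
\[
x_j=\frac{k_j(k_j+a-t)^2}{4a^2}=x_0+\frac{(k_j+a)(3k_j-2t-a)}{4a},\qquad x_0:=rt-\frac{t^2}{4a}.
\]
The first expression shows $x_1\leq0\leq x_2$. The second is a quadratic in $k_j$ that increases on $[(t-a)/3,\infty)$, so $x_2<x_3$.

It remains to show that $S(x)=4a\prod_j(x-x_j)$. We have $\sum k_j=a+2t$, $\sum k_j^2=3a^2+4at+2t^2$, and $\prod_j(k_j-c)=-W(c)$ for every $c$. These give
\begin{align*}
4a\sum_jx_j&=8a^2+4a(3r+2)t-t^2,\\
-4a\prod_jx_j&=\frac{W(0)\,W(t-a)^2}{16a^5}=S(0),\\
4a\prod_j(x_0-x_j)&=\frac{rt(t+2a)^3}2-27a^2r^2t^2=S(x_0),
\end{align*}
where the last equality is checked by substitution in (\ref{eqn:S}). The two cubics therefore coincide when $x_0\neq0$, and by continuity in $a$ also when $x_0=0$. \qed

\subsection{Proof of Proposition \ref{thm:dyn}}
\label{sec:dyn}

(i) Let $U_t:=\{R>0:t\Lambda(R)>1\}$. This set is open, because $\Lambda(R)=\sup_{\theta>0}\Lambda(Re^{i\theta})$ is lower semicontinuous. It contains $(0,R_*]$. By Theorem \ref{thm:main}, the bands correspond bijectively to the components of $U_t$. For $0<s<t$ we have $U_s\subset U_t$, so it suffices to prove that each component $J$ of $U_t$ meets $U_s$.

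Suppose not. Then $A_1,B_1\leq\Lambda\leq1/s$ on the closure $\overline J$ of $J$ in $(0,\infty)$. By (\ref{eqn:Fj}), $(\alpha+\beta)(I)\leq c|I|^2$ for all closed intervals $I$ in a given compact subset of $\overline J$. Subdividing gives $(\alpha+\beta)(\overline J)=0$. In particular $J\neq(0,\infty)$.

For $u\in\Rp\setminus\overline J$, the function $(R-u)^{-2}$ is log-convex in $\log R$ on $\overline J$. Log-convexity is preserved by sums, products and limits. So it holds for the nonzero entries of ${\sf T}$ and, as in Kingman \cite{Kin61}, for $\Lambda=\lim_n({\rm tr}\,{\sf T}^{2n})^{1/2n}$. Thus $\Lambda$ is a bounded convex function of $\log R$ on a closed interval other than $\R$. Such a function is bounded by its values at the finite endpoints, and these are at most $1/t$. This contradicts $J\subset U_t$.

If $\xi$ and $\tau$ have compact supports, then $A$ and $B$ are analytic and real on some $(L,\infty)$, so $\alpha$ and $\beta$ are supported in $[0,L]$. Then $\Lambda$ is nonincreasing on $[L,\infty)$, and $\Lambda\geq B_1\geq L^{-2}\int u\,\beta(du)>0$ on $(0,L]$. Hence $U_t$ is an interval for large $t$.

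(ii) Let $r<1$. As $\omega\nearrow0$ we have $1/|\tg|\searrow0$ and $\omega g\searrow\xi(\{0\})$. By (\ref{eqn:recip}) and monotone convergence, $t_{\rm c}=\xi(\{0\})/\lambda$. For $t>t_{\rm c}$, the function $h_A$ has a zero $-R_0<0$, and $h_B(-R_0)>0$ by Lemma \ref{lem:rep}. By (\ref{eqn:impl}), $R_0>R_*$, so $x_*>\Phi(-R_0)=0$. The points of $\cA_t$ lie in the range of $X$, so (\ref{eqn:decomp}) gives $\mu_t([0,x_*])=0$.

If $t=t_{\rm c}>0$, then $0<h_A<h_B<1$ on $(-\infty,0)$. So $R_*=x_*=0$, and $G_{\mu_t}(\Phi(\omega))\leq g(\omega)\to-\infty$ as $\omega\nearrow0$. The origin is therefore in the support. By (\ref{eqn:decomp}) it carries no mass.

(iii) For $r=1$ we have $A=B$, and (\ref{eqn:impl}) shows that $E=\{R:h_A(-R)>0\}$. For $t>t_{\rm c}$ this gives $R_*>0$, $h_A(-R_*)=0$ and $x_*=0$. By (\ref{eqn:sub}), $zG_{\mu_t}(z)^2=\omega g(\omega)^2$ with $\omega=\omega_t(z)$. Hence
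\[
x\,G_{\mu_t}(x+i0)^2\to-R_*\,g(-R_*)^2\qquad\text{as }x\searrow0 .
\]
Taking the square root with negative imaginary part gives the claim. \qed

\section{Concluding Remarks}
\label{sec:concl}

We have shown that the density formula of Endo and Katori is one instance of a formula valid for every initial distribution and every rectangular infinitely divisible noise. The role of their cubic equation is taken by the single time-independent function $\Lambda$. Its level curves in $\C^+$ give the density, its values on the positive half-line give the bands, and its values at the positive atoms of $\xi$ give the times at which those atoms disappear.

Infinite divisibility enters through the integral representation (\ref{eqn:mut}), which defines $A$ and $B$ on all of $\C\setminus\Rp$. The method does not cover a bi-unitarily invariant noise without this property. We have also left open the behavior of $\rho$ at the finitely many points of $\cA_t$, and the exponent of $\rho$ at the origin at the critical time in Proposition \ref{thm:dyn} (ii).

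\end{document}
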